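# Characterization of the Pareto Solution Set and Universal Ordering Cones for Piecewise Linear Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We characterize the nonempty Pareto solution sets of piecewise linear multiobjective problems ordered by arbitrary pointed convex cones in finite-dimensional spaces. For a constraint polyhedron $D\subset\mathbb R^n$, they are exactly the nonempty sets whose complement in $D$ is a finite union of convex sets, and $n+3$ criteria always suffice. A version for normed spaces is given. One fixed cone in $\mathbb R^{n+3}$ reproduces all the nonempty solution sets obtained from Borel cones, and for $n\ge2$ no cone in a space of smaller dimension does. For closed cones we determine the nonempty closed solution sets on polytopes, the nonempty relatively open ones on polytopes, and the nonempty bounded ones of unconstrained problems with $n\geq2$.

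**Keywords** Piecewise linear functions · Pareto solution sets · Nonpolyhedral ordering cones · Unions of convex sets · Universal cones

## 1 Introduction

Let $X\ne\{0\}$ be a normed space and $Y$ a finite-dimensional normed space. By a *polyhedron* we mean an intersection of finitely many closed half-spaces, and by a *semiclosed polyhedron* an intersection of finitely many half-spaces, each closed or open. Following [1], a mapping $f:X\to Y$ is called *piecewise linear* iff $X$ is covered by polyhedra $P_1,\dots,P_k$ and there are continuous affine mappings $f_1,\dots,f_k$ with $f=f_i$ on $P_i$. Such mappings are Lipschitz. Their class is closed under linear combinations and compositions and, for real-valued functions, under finite maxima and minima.

Given a polyhedron $D\subset X$ and a convex cone $C\subset Y$ which is pointed, that is, $C\cap(-C)=\{0\}$, we study the problem

$$\text{(P)}\qquad \min{}_C\, f(x),\qquad \text{s.t.}\quad x\in D.$$

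A point $x'$ *dominates* $x$ iff $f(x)-f(x')\in C\setminus\{0\}$. The set $C\setminus\{0\}$ is convex and closed under addition, so domination is transitive. The *Pareto solution set* of (P) consists of the points of $D$ dominated by no point of $D$. We say that a set $S$ is *realized on $D$ by $C$* iff it is the Pareto solution set of (P) for some piecewise linear $f$.

The structure theory of (P) starts from the theorem of Arrow, Barankin and Blackwell [2] on linear problems. Weak Pareto solutions of piecewise linear problems were treated in [1]. Yang and Yen [3, Theorem 2.1] proved that, if $C$ is polyhedral, the Pareto solution set is a finite union of semiclosed polyhedra. Their theorem was extended to discontinuous objectives by Fang, Meng and Yang [4], to locally convex spaces by Luan [5], and to piecewise linear constraints and infinite-dimensional image spaces by Zheng and Yang [6]. For nonconvex problems, all these descriptions of the Pareto solution set assume a polyhedral cone, and they give necessary conditions only. The inverse problem of finding objectives for a prescribed set has been studied numerically, for smooth objectives, in [7].

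The aim of this paper is to remove polyhedrality from the theorem of Yang and Yen and to obtain a condition which is both necessary and sufficient. In $\mathbb R^n$ the condition is that $D\setminus S$ be a finite union of convex sets. Its necessity comes from the exclusion argument in the image space used in [3, 6]. The main point is its sufficiency, with a number of criteria that does not depend on the number of convex sets. We also show that, for solution sets coming from Borel cones, the ordering cone can be fixed in advance, and we find the least dimension in which this is possible.

Several ideas are taken from convex geometry. Grząślewicz [8] placed convex sets over the points of a circle to obtain a convex set with prescribed sections. Counting the parameters of sections in order to rule out universal bodies goes back to Bessaga [9]. The representation of an $F_\sigma$ convex set as a projection of a closed convex set is, to our knowledge, due to Klee [10]. The passage from local cones to polytopes is a basic argument of piecewise linear topology [11]. Complements of finite unions of convex sets have also been studied for their own sake; see [12].

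In Sect. 2 we prove the characterization and then turn to closed cones. In Sect. 3 we construct universal cones in $\mathbb R^{n+3}$ and show that this dimension is optimal for $n\ge2$.

We write $\|\cdot\|$ for the maximum norm, $d(x,A)$ for the corresponding distance, $|\cdot|$ for the Euclidean norm, and $\mu_+:=\max\{\mu,0\}$. Coordinates carry upper indices. For $v\in\mathbb R^n$ and $r\ge0$, the vector $[v]_r$ has the coordinates $\max\{-r,\min\{v^i,r\}\}$. Standard facts on convex sets can be found in [13].

## 2 Structure of the Pareto Solution Set

### 2.1 Arbitrary Cones

**Theorem 2.1** *Let $D\subset X$ be a polyhedron and $S$ a nonempty subset of $D$. The following statements are equivalent.*

(a) *$S$ is realized on $D$ by a pointed convex cone in some finite-dimensional space.*

(b) *There exist a continuous linear surjection $L:X\to\mathbb R^n$, a polyhedron $D_0\subset\mathbb R^n$ and convex sets $K_1,\dots,K_p\subset D_0$ such that*
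$$D=L^{-1}(D_0),\qquad D\setminus S=L^{-1}(K_1\cup\dots\cup K_p).$$

*If (b) holds, the cone in (a) can be taken in $\mathbb R^{n+3}$. In particular, for $X=\mathbb R^n$, (a) holds iff $D\setminus S$ is a finite union of convex sets, and then $n+3$ criteria suffice.*

The proof rests on three lemmas and a proposition. The first lemma finds a flat piece of $S$.

**Lemma 2.1** *Let $S\subset\mathbb R^n$ be an infinite set whose complement is a finite union of convex sets. Then there are a point $x_0\in S$ and an affine subspace $E$ of positive dimension such that $S$ and $E$ coincide in a neighborhood of $x_0$.*

*Proof* Let $E$ be any affine subspace of positive dimension in which $S\cap E$ has empty interior. We first show that finitely many hyperplanes of $E$ cover $S\cap E$. In this argument, interiors are taken in $E$.

The set $E\setminus S$ is a finite union of convex sets. Let $G_1,\dots,G_q$ be the closures of those with nonempty interior. The others lie in finitely many hyperplanes. The open set $E\setminus\bigcup_jG_j$ is covered by $S$ and these hyperplanes, so it is empty.

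Take $x\in S\cap E$ and put $J:=\{j:x\in G_j\}$. The sets $G_j$, $j\in J$, cover a neighborhood of $x$. None of them has $x$ in its interior, because a convex set and its closure have the same interior. Suppose that $\bigcap_{j\in J}G_j$ has an interior point $z$. For small $t>0$, the point $x+t(x-z)$ lies in some $G_j$ with $j\in J$. Then $x$ is interior to $G_j$, a contradiction. Hence the convex set $\bigcap_{j\in J}G_j$, which contains $x$, lies in a hyperplane. There are only finitely many sets $J$, so the assertion follows.

Starting from $\mathbb R^n$ and applying this assertion repeatedly, we cover $S$ by finitely many distinct affine subspaces, in each of which $S$ has nonempty relative interior. Let $E$ be one of largest dimension. This dimension is positive, as $S$ is infinite. The other subspaces meet $E$ in nowhere dense subsets of $E$. So we can choose $x_0$ in the interior of $S\cap E$ relative to $E$ and outside all the other subspaces. □

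Put
$$\Lambda:=\{(u,h)\in\mathbb R^2\times\mathbb R:|u|\le h\},\qquad \Gamma:=\{u\in\mathbb R^2:|u|=1,\ u^1\ge0\}.$$
The second lemma gives a polygonal path on which the only $\Lambda$-comparable pairs are prescribed ones.

**Lemma 2.2** *Given $u_1,\dots,u_p\in\Gamma$, there is a piecewise linear path $\eta:[0,3]\to\mathbb R^2\times\mathbb R$ with $\eta(0)=0$ and the following properties.*

(i) *For each $j$ there is $s_j\in[1,3]$ with $\eta(s_j)=(u_j,1)$.*

(ii) *If $\eta(s')-\eta(s)\in\Lambda\setminus\{0\}$, then $s=0$, $s'\ge1$, and $\eta(s')=(u_j,1)$ for some $j$.*

*Proof* Let $a:=(-2,0)$, and consider the polygon
$$\Omega:=\{w\in\mathbb R^2:\|w\|\le2,\ \langle w,u_j\rangle\le1\ \ \forall j\}.$$
Since $\langle a,u_j\rangle\le0$, the points $a,u_1,\dots,u_p$ lie on its boundary. Let $\pi:[1,3]\to\mathbb R^2$ be a piecewise linear path which runs around this boundary, starting from $a$. Put $\eta(s):=s(a,1)$ for $s\in[0,1]$, and $\eta(s):=(\pi(s),1)$ for $s\in[1,3]$. Then (i) holds.

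Suppose that $\eta(s')-\eta(s)\in\Lambda\setminus\{0\}$. The last coordinate of this vector is positive, so $s<1$ and $s<s'$. As $(a,1)\notin\Lambda$, we must have $s'>1$. Hence
$$\pi(s')=sa+(1-s)b\quad\text{with } |b|\le1.$$
This gives $\|\pi(s')\|<2$. Since $\pi(s')$ is a boundary point of $\Omega$, there is $j$ such that
$$1=\langle\pi(s'),u_j\rangle\le(1-s)\langle b,u_j\rangle.$$
Therefore $s=0$ and $\pi(s')=b=u_j$. □

The third lemma allows us to discard a part of the constraint set.

**Lemma 2.3** *Let $D\subset\mathbb R^n$ be a polyhedron, $A\subset D$ a nonempty finite union of polyhedra, and $g:\mathbb R^n\to Y$ piecewise linear. Let $C\subset Y$ be a pointed convex cone with an interior point $e\ne0$. Then the Pareto solution set of $g$ on $A$ is realized on $D$ by $C$.*

*Proof* The distance to a polyhedron in the maximum norm is a polyhedral convex function, so $d(\cdot,A)$ is piecewise linear. Let $\ell$ be a Lipschitz constant of $g$. Choose $\gamma>0$ such that the closed ball with center $\gamma e$ and radius $\ell$ lies in $C\setminus\{0\}$, and put
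$$f:=g+\gamma\, d(\cdot,A)\,e.$$
If $x\in D\setminus A$ and $x'$ is a nearest point of $A$, then
$$f(x)-f(x')=d(x,A)\Big(\gamma e+\frac{g(x)-g(x')}{d(x,A)}\Big)\in C\setminus\{0\}.$$
Thus every point of $D\setminus A$ is dominated by a point of $A$. By transitivity, a point of $A$ is dominated in $D$ iff it is dominated in $A$. Since $f=g$ on $A$, the result follows. □

We call a convex cone $C\subset\mathbb R^n\times\mathbb R^2\times\mathbb R$ *admissible* iff
$$C\subset\mathbb R^n\times\Lambda,\qquad C\cap(\mathbb R^n\times\{0\})=\{0\},\qquad (0,0,1)\in\operatorname{int}C.$$
Such a cone is pointed. Its sections
$$C[u]:=\{v\in\mathbb R^n:(v,u,1)\in C\},\qquad u\in\Gamma,$$
are convex.

**Proposition 2.1** *Let $C$ be admissible, $D\subset\mathbb R^n$ a polyhedron, and $\emptyset\ne S\subset D$. If $D\setminus S=C[u_1]\cup\dots\cup C[u_p]$ for some $u_1,\dots,u_p\in\Gamma$, then $S$ is realized on $D$ by $C$.*

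*Proof* If $S$ is finite, apply Lemma 2.3 with $A=S$ and $g=0$. Suppose that $S$ is infinite. Since $\mathbb R^n\setminus D$ is a finite union of half-spaces, Lemma 2.1 applies. Take $x_0$ and $E$ from that lemma, and $\delta>0$ such that
$$S\cap Q=E\cap Q,\qquad\text{where } Q:=\{x:\|x-x_0\|\le3\delta\}.$$
Define the piecewise linear mappings
$$\beta(x):=\big(3-\|x-x_0\|/\delta\big)_+,\qquad r(x):=3\big(\|x-x_0\|-2\delta\big)_+,$$
$$\kappa(x):=[x-x_0]_{r(x)}+(1-\beta(x))_+\,x_0 .$$
If $\beta(x)=0$, then $r(x)\ge\|x-x_0\|$, and so $\kappa(x)=x$. If $\beta(x)\ge1$, then $r(x)=0$, and so $\kappa(x)=0$. With $\eta$ from Lemma 2.2, put
$$g(x):=\big(\kappa(x),-\eta(\beta(x))\big),\qquad A:=(D\setminus\operatorname{int}Q)\cup(E\cap Q).$$
Then $A$ is a finite union of polyhedra and $S\subset A\subset D$. By Lemma 2.3, it suffices to show that $S$ is the Pareto solution set of $g$ on $A$.

Let $x,x'\in A$ and $g(x)-g(x')\in C\setminus\{0\}$. By admissibility,
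$$\eta(\beta(x'))-\eta(\beta(x))\in\Lambda\setminus\{0\}.$$
Lemma 2.2(ii) gives $\beta(x)=0$, $\beta(x')\ge1$, and $\eta(\beta(x'))=(u_j,1)$ for some $j$. Hence $g(x)-g(x')=(x,u_j,1)$. So $x\in C[u_j]$, and $x\notin S$.

Conversely, let $x\in A\setminus S$. Then $x\notin\operatorname{int}Q$, so $\beta(x)=0$. Also, $x\in C[u_j]$ for some $j$. As $\dim E\ge1$, there is $x'\in E\cap Q$ with $\beta(x')=s_j$. We obtain $g(x)-g(x')=(x,u_j,1)\in C\setminus\{0\}$, so $x$ is dominated. □

*Proof of Theorem 2.1* (a) ⇒ (b). Put $M_j:=f_j(D\cap P_j)$. By the definition of domination,
$$D\setminus S=\bigcup_{i,j=1}^kK_{ij},\qquad K_{ij}:=\big\{x\in D\cap P_i: f_i(x)\in M_j+(C\setminus\{0\})\big\}. \tag{1}$$
Each $K_{ij}$ is convex. The polyhedra $D,P_1,\dots,P_k$ and the coordinates of $f_1,\dots,f_k$ involve only finitely many continuous linear functionals. Let the components of $L$ be a basis of a nonzero finite-dimensional space of continuous functionals containing all of them. Then $L$ is onto, $L(D)$ is a polyhedron, and $D$ and all the sets $K_{ij}$ are invariant under translations by $\ker L$. So (b) holds with $D_0=L(D)$ and the convex sets $L(K_{ij})$.

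(b) ⇒ (a). For any family $(K_u)_{u\in\Gamma}$ of convex subsets of $\mathbb R^n$, possibly empty, put
$$C:=\{0\}\cup(\mathbb R^n\times\operatorname{int}\Lambda)\cup\{h(v,u,1):h>0,\ u\in\Gamma,\ v\in K_u\}. \tag{2}$$
This cone is closed under addition. Indeed, the sum of two nonzero elements lies in $\mathbb R^n\times\operatorname{int}\Lambda$, unless both lie over the same boundary ray of $\Lambda$. In the latter case the sum belongs to $C$ because $K_u$ is convex. Thus $C$ is admissible, and $C[u]=K_u$ for all $u\in\Gamma$.

Choose the family so that it contains $K_1,\dots,K_p$. By Proposition 2.1, the nonempty set $S_0:=D_0\setminus\bigcup_jK_j$ is the Pareto solution set on $D_0$ of a piecewise linear mapping $f_0:\mathbb R^n\to\mathbb R^{n+3}$. Since $L(D)=D_0$, the Pareto solution set of $f_0\circ L$ on $D$ is $L^{-1}(S_0)=S$. □

If $C$ is polyhedral and pointed, then $C\setminus\{0\}$ is a semiclosed polyhedron. Linear images of semiclosed polyhedra are semiclosed polyhedra [4], so the sets $K_{ij}$ in (1) are of this type. Taking the complement in $D$, we recover [3, Theorem 2.1].

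*Example 2.1* Let $D=[-2,2]^2$. For an arbitrary subset $N$ of the unit circle, the set $K_N:=\{x:|x|<1\}\cup N$ is convex. Hence $D\setminus K_N$ is the Pareto solution set of a problem with five criteria, although it need not be a Borel set.

In contrast, the closed unit disc is not realized on $D$ by any cone. The closure of a convex set disjoint from the disc contains at most one point of the circle, so finitely many such sets cannot cover the rest of $D$.

### 2.2 Closed Cones

Closedness of the cone is a real restriction when $D$ is bounded. A set $S\subset\mathbb R^n$ is called *locally conical* iff every $\bar x\in S$ has a neighborhood $U$ such that
$$x\in S\iff \bar x+t(x-\bar x)\in S\qquad\forall x\in U,\ \forall t\in\,]0,1].$$

**Theorem 2.2** *Let $D\subset\mathbb R^n$ be a polytope. Every set realized on $D$ by a closed pointed convex cone is locally conical. A nonempty closed subset of $D$ is realized on $D$ by such a cone iff it is a finite union of polytopes.*

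*Proof* Let $S$ be the Pareto solution set of (P), with $C$ closed. Take $\bar x\in S$ and put $\bar y:=f(\bar x)$. The sets $M_j$ in (1) are now polytopes.

If $\bar y\notin M_j$, then $\bar y$ lies outside the closed set $M_j+C$, and so do all nearby points.

If $\bar y\in M_j$, let $T_j$ be the polyhedral cone generated by $M_j-\bar y$. Since $\bar x\in S$, we have $T_j\cap(-C)=\{0\}$. Both cones are closed, so there is $\gamma>0$ with $\|w\|\le\gamma\|w+c\|$ for all $w\in T_j$ and $c\in C$. Moreover, $M_j$ is contained in $\bar y+T_j$ and coincides with it near $\bar y$. Therefore, for $y$ near $\bar y$,
$$y\in M_j+(C\setminus\{0\})\iff y-\bar y\in T_j+(C\setminus\{0\}).$$
The condition on the right is invariant under positive scaling of $y-\bar y$.

Now let $x$ be near $\bar x$ and $x_t:=\bar x+t(x-\bar x)$ with $t\in\,]0,1]$. Then $x\in D$ iff $x_t\in D$. Also, $f(x_t)-\bar y=t(f(x)-\bar y)$, since $x$ and $\bar x$ lie in a common $P_i$. Together with (1), this shows that $S$ is locally conical.

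A compact locally conical set $S$ is a finite union of polytopes. We recall the proof from [11], by induction on the dimension of the ambient space, dimension zero being trivial. Each $\bar x\in S$ is the center of a cube $Q$ such that $S\cap Q$ consists of $\bar x$ and the segments joining $\bar x$ to the points of $S$ on the boundary of $Q$. The intersection of $S$ with a facet of $Q$ is compact and locally conical, so it is a finite union of polytopes by induction. Hence so is $S\cap Q$. Finitely many such cubes cover $S$.

Conversely, a nonempty finite union $S$ of polytopes in $D$ is realized by $\mathbb R_+$ with $f=d(\cdot,S)$. □

Thus the conclusion of [3, Theorem 2.1] holds for every closed pointed convex cone when $D$ is a polytope and the solution set is closed. For unconstrained problems the situation is quite different.

**Theorem 2.3** *Let $n\ge2$ and let $S\subset\mathbb R^n$ be nonempty and bounded. Then $S$ is realized on $\mathbb R^n$ by a closed pointed convex cone iff $\mathbb R^n\setminus S$ is a finite union of convex $F_\sigma$ sets. In that case, the cone can be taken in $\mathbb R^{n+4}$.*

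*Proof* If $C$ is closed, the sets $M_j+(C\setminus\{0\})$ are $\sigma$-compact. So the sets $K_{ij}$ in (1) are $F_\sigma$ sets, which proves the necessity.

For the sufficiency, we may assume after a dilation that $S\subset Q:=[-1,1]^n$. Write $Q\setminus S=K_1\cup\dots\cup K_p$, where each $K_j$ is a nonempty convex $F_\sigma$ set. Then $K_j=\bigcup_{l\ge1}K_j^l$ with nonempty compact convex sets $K_j^l$. Fix $z\in\mathbb R^n\setminus Q$ and distinct points $u_1,\dots,u_p\in\Gamma$. Let $B\subset\mathbb R^n\times\mathbb R^2\times\mathbb R$ be the closed convex hull of
$$G:=\Big\{(v,u,t):\|v\|\le1,\ |u|\le\tfrac12,\ t\ge-1\Big\}\ \cup\ \bigcup_{j,l}\,(K_j^l-z)\times\{u_j\}\times[l,\infty[\,.$$
The recession cone of $B$ is the nonnegative $t$-axis. Hence, with $e':=(0,0,0,1)$, the set
$$C:=\{h(v,u,1,t):h>0,\ (v,u,t)\in B\}\cup\mathbb R_+e'$$
is a closed pointed convex cone in $\mathbb R^{n+4}$. The point $(0,0,1,0)$ is interior to it.

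**Claim 2.1** *If $(v,u_j,t)\in B$, then $v+z\in K_j$.*

Write $(v,u_j,t)$ as a limit of convex combinations of points of $G$. On the points of $G$ with $u\ne u_j$, the product $\langle u,u_j\rangle$ is bounded away from $1$. So their total weight tends to zero. On $G$, the first component is bounded and the last is at least $-1$. Merging the terms with the same $l$, we obtain finite sums such that
$$\sum_l\mu_l^\nu v_l^\nu\to v+z,\qquad \sum_l\mu_l^\nu\to1,\qquad \sum_l l\,\mu_l^\nu\le t+2,$$
where $\mu_l^\nu\ge0$ and $v_l^\nu\in K_j^l$.

Passing to a diagonal subsequence, we may assume that $\mu_l^\nu\to\mu_l$ and $v_l^\nu\to v_l\in K_j^l$ for every $l$. The tails satisfy $\sum_{l>N}\mu_l^\nu\le(t+2)/N$. Hence $\sum_l\mu_l=1$ and $v+z=\sum_l\mu_lv_l$. This point lies in the relative interior of $\operatorname{conv}\{v_l:\mu_l>0\}$. Otherwise some affine function would vanish at it, be nonnegative at all these $v_l$, and be positive at one of them, which is impossible. As $K_j$ is convex, the claim follows.

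Take $\eta$ from Lemma 2.2, and put
$$\kappa(x):=[x]_{(2-\|x\|)_+}+\min\{1,(\|x\|-1)_+\}\,z,\qquad s(x):=\min\{|x^1|,\,3,\,(\|x\|-2)_+\},$$
$$g(x):=\big(\kappa(x),-\eta(s(x)),-(\|x\|-2)_+\big),\qquad A:=Q\cup\{x:\|x\|\ge2\}.$$
Thus $g(x)=(x,0,0,0)$ on $Q$, and $g(x)=(z,-\eta(s(x)),2-\|x\|)$ for $\|x\|\ge2$.

**Claim 2.2** *$S$ is the Pareto solution set of $g$ on $A$.*

For $s\in[0,3]$ and $R\ge5$, the point $x_{s,R}:=(s,R,0,\dots,0)\in A$ has the image $(z,-\eta(s),2-R)$. If $\|x\|\ge2$ and $R$ is large, then $g(x)-g(x_{s(x),R})$ is a positive multiple of $e'$. So $x$ is dominated. If $x\in K_j^l$ and $R\ge l+4$, then
$$g(x)-g(x_{s_j,R})=(x-z,u_j,1,R-2)\in C\setminus\{0\},$$
so $x$ is dominated as well.

Suppose now that $x\in Q$ is dominated by $x'\in A$. Two points of $Q$ do not dominate each other, so $\|x'\|\ge2$ and
$$\big(x-z,\ \eta(s(x')),\ \|x'\|-2\big)\in C.$$
Since $x\ne z$, this forces $\eta(s(x'))\in\Lambda\setminus\{0\}$. By Lemma 2.2(ii), $\eta(s(x'))=(u_j,1)$ for some $j$. Claim 2.1 gives $x\in K_j$, so $x\notin S$. This proves Claim 2.2.

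It remains to apply Lemma 2.3 with $D=\mathbb R^n$. □

*Example 2.2* Let $S_N:=[-2,2]^2\setminus K_N$, with $K_N$ as in Example 2.1. By Theorem 2.3, $S_N$ is realized on $\mathbb R^2$ by a closed cone iff $N$ is an $F_\sigma$ set. On the square $[-2,2]^2$, it is realized by a closed cone iff $N$ is the whole circle. Indeed, $S_N$ is not locally conical at any of its points on the circle, and the case of the whole circle is covered by Theorem 3.1(ii) below.

## 3 Universal Ordering Cones

The cone in Theorem 2.1 may depend on $S$. For large classes of problems, it can be chosen once and for all.

**Theorem 3.1** *Let $n\ge1$.*

(i) *There is a pointed convex cone $C_n\subset\mathbb R^{n+3}$ with the following property. If a nonempty set is realized on a polyhedron $D\subset\mathbb R^n$ by a pointed convex Borel cone in any finite-dimensional space, then it is realized on $D$ by $C_n$.*

(ii) *There is a closed pointed convex cone $\widehat C_n\subset\mathbb R^{n+3}$ such that, for every polytope $D\subset\mathbb R^n$ and every nonempty relatively open set $S\subset D$, the following are equivalent: $S$ is realized on $D$ by some pointed convex cone; $D\setminus S$ is a finite union of compact convex sets; $S$ is realized on $D$ by $\widehat C_n$.*

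*Proof* (i) The Borel subsets of the spaces $\mathbb R^m$ form a family of the cardinality of the continuum. The remaining data of (P) are finitely many real numbers. So the sets $K_{ij}$ in (1), taken over all problems in $\mathbb R^n$ with Borel cones, can be listed as a family $(K_u)_{u\in\Gamma}$. Define $C_n$ by (2) and apply Proposition 2.1.

(ii) If $S$ is realized, then $D\setminus S$ is compact and is the union of the closures of the sets $K_{ij}$. It remains to construct a cone realizing every nonempty $S$ whose complement in $D$ is a finite union of compact convex sets. We follow the idea of [8].

The nonempty compact convex subsets of $Q:=[-1,1]^n$ form a compact metric space under the Hausdorff distance. Every nonempty compact metric space is a continuous image of the Cantor set [14, Theorem 4.18]. So there are a Cantor set $\Gamma_0\subset\Gamma$ and a continuous mapping $\theta$ from $\Gamma_0$ onto this space. The set
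$$B:=\operatorname{conv}\Big(\{(v,u):u\in\Gamma_0,\ v\in\theta(u)\}\cup\big(Q\times\{u:|u|\le\tfrac12\}\big)\Big)$$
is compact and has $0$ in its interior. Hence $\widehat C_n:=\mathbb R_+(B\times\{1\})$ is closed and admissible. Each $u\in\Gamma_0$ is an extreme point of the unit disc, so $\widehat C_n[u]=\theta(u)$. After a dilation we have $D\subset Q$, and Proposition 2.1 applies. □

Neither part of Theorem 3.1 holds in a smaller dimension when $n\geq 2$.

**Theorem 3.2** *Let $n\ge2$, $m\le n+2$ and $D=[-2,2]^n$. For every pointed convex cone $C\subset\mathbb R^m$, closed or not, there is a compact convex set $K\subset\operatorname{int}D$ such that $D\setminus K$ is not realized on $D$ by $C$.*

We need three lemmas, in which $C\subset\mathbb R^m$ is a pointed convex cone. For a face $F$ of $C$ and a polytope $\Pi\subset\mathbb R^n\times\operatorname{span}F$, we consider the compact convex set
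$$G(\Pi,F):=\{x\in\mathbb R^n:\ (x,c)\in\Pi\text{ for some }c\in\operatorname{cl}F\}.$$

**Lemma 3.1** *Let $\Pi_0\subset\mathbb R^n\times\mathbb R^m$ be a polytope, and suppose that*
$$G_0:=\{x:(x,c)\in\Pi_0\text{ for some }c\in C\setminus\{0\}\}$$
*is nonempty. Then $\operatorname{cl}G_0=G(\Pi,F)$ for a face $F$ of $C$ and a polytope $\Pi\subset\mathbb R^n\times\operatorname{span}F$ which contains a point $(\bar x,\bar c)$ with $\bar c\in\operatorname{ri}F$.*

*Proof* The vectors $c$ occurring in the definition of $G_0$ form a nonempty convex set $Z$. Take $\bar c\in\operatorname{ri}Z$ and $\bar x$ with $(\bar x,\bar c)\in\Pi_0$. Let $F$ be the face of $C$ whose relative interior contains $\bar c$. Then $Z\subset F$ by [13, Theorems 18.1 and 18.2]. With $\Pi:=\Pi_0\cap(\mathbb R^n\times\operatorname{span}F)$, we get $\operatorname{cl}G_0\subset G(\Pi,F)$.

Since $F$ is a nonzero pointed cone, $\operatorname{ri}F\subset C\setminus\{0\}$. If $(x,c)\in\Pi$ and $c\in\operatorname{cl}F$, then $(1-t)c+t\bar c\in\operatorname{ri}F$ for $t\in\,]0,1]$. Hence $(1-t)x+t\bar x\in G_0$, and $x\in\operatorname{cl}G_0$. □

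**Lemma 3.2** *If $\dim F\le n$, then the extreme points of $G(\Pi,F)$ lie in finitely many hyperplanes.*

*Proof* An extreme point $x$ of $G(\Pi,F)$ is the projection of an extreme point $(x,c)$ of the compact convex set $\Pi\cap(\mathbb R^n\times\operatorname{cl}F)$. If $c=0$, then $(x,0)$ is one of the finitely many vertices of $\Pi\cap(\mathbb R^n\times\{0\})$.

Let $c\ne0$. Denote by $\Pi'$ the face of $\Pi$ containing $(x,c)$ in its relative interior, and by $W$ the linear space parallel to $\Pi'$. If $(v,\lambda c)\in W$, then the points $(x,c)\pm\varepsilon(v,\lambda c)$ lie in $\Pi\cap(\mathbb R^n\times\operatorname{cl}F)$ for small $\varepsilon>0$. By extremality, $W\cap(\mathbb R^n\times\mathbb Rc)=\{0\}$. Therefore
$$\dim W\le(n+\dim F)-(n+1)\le n-1.$$
So the projection of $\Pi'$, which contains $x$, lies in a hyperplane. Since $\Pi$ has finitely many faces, the lemma follows. □

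For a face $F$ and an integer $N\ge1$, let $\Xi(F,N)$ be the set of lists $\zeta=((x_l,c_l))_{l=1}^N$ in $\mathbb R^n\times\operatorname{span}F$ with two properties. First, $|x_l|\le N$ and $|c_l|\le N$ for all $l$. Second, $F$ contains a closed ball of $\operatorname{span}F$ of radius $1/N$ whose center is a convex combination of the $c_l$. We denote by $\sigma_\zeta$ the support function of $G(\operatorname{conv}\zeta,F)$. Each polytope $\Pi$ given by Lemma 3.1 equals $\operatorname{conv}\zeta$ for some $N$ and some $\zeta\in\Xi(F,N)$, since vertices may be repeated.

**Lemma 3.3** *For each unit vector $\xi\in\mathbb R^n$, the function $\zeta\mapsto\sigma_\zeta(\xi)$ is Lipschitz on $\Xi(F,N)$.*

*Proof* Let $\zeta,\zeta'\in\Xi(F,N)$ satisfy $|x_l-x_l'|\le\varepsilon$ and $|c_l-c_l'|\le\varepsilon$ for all $l$, where $\varepsilon>0$. Choose convex weights $\lambda'_l$ such that
$$c':=\sum_l\lambda_l'c_l'\in\operatorname{cl}F,\qquad \sigma_{\zeta'}(\xi)=\Big\langle\xi,\sum_l\lambda_l'x_l'\Big\rangle.$$
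Then $\sum_l\lambda_l'c_l=c'+w$ with $w\in\operatorname{span}F$ and $|w|\le\varepsilon$. Let $\bar c=\sum_l\bar\lambda_lc_l$ be the center of the ball belonging to $\zeta$. Put
$$t:=\frac{N\varepsilon}{1+N\varepsilon},\qquad \lambda_l:=(1-t)\lambda_l'+t\bar\lambda_l.$$
We have
$$\sum_l\lambda_lc_l=(1-t)c'+t\Big(\bar c+\frac{w}{N\varepsilon}\Big)\in\operatorname{cl}F.$$
Consequently,
$$\sigma_\zeta(\xi)\ge\Big\langle\xi,\sum_l\lambda_lx_l\Big\rangle\ge\sigma_{\zeta'}(\xi)-\varepsilon-2Nt\ge\sigma_{\zeta'}(\xi)-(1+2N^2)\varepsilon.$$
Exchanging $\zeta$ and $\zeta'$ completes the proof. □

*Proof of Theorem 3.2* Let $\mathbb S$ be the Euclidean unit sphere of $\mathbb R^n$, and let $\mathcal U$ be a countable base of nonempty open subsets of $\mathbb S$.

*Step 1.* The family $\mathcal F$ of faces of $C$ of dimension at least $n+1$ is at most countable. Indeed, $n+1\ge m-1$. So a member of $\mathcal F$ other than $C$ has dimension $m-1$, and then $C$ has dimension $m$. The relative interiors of these faces are pairwise disjoint nonempty open subsets of the boundary of $C$, which is a separable metric space.

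*Step 2.* Fix $F\in\mathcal F$, $N\ge1$ and $U\in\mathcal U$, and put $q:=N(n+m)+1$. As $n\ge2$, we can choose distinct points $\xi_1,\dots,\xi_q\in U$. By Lemma 3.3, the set
$$Z:=\{(\sigma_\zeta(\xi_1),\dots,\sigma_\zeta(\xi_q)):\zeta\in\Xi(F,N)\}\subset\mathbb R^q$$
is a Lipschitz image of a bounded subset of $\mathbb R^{q-1}$. Its closure therefore has measure zero and is nowhere dense. Evaluation at $\xi_1,\dots,\xi_q$ is a continuous linear surjection from the Banach space $\mathcal C^2(\mathbb S)$ onto $\mathbb R^q$, so it is an open mapping. Hence the functions in $\mathcal C^2(\mathbb S)$ which agree on $U$ with some $\sigma_\zeta$, $\zeta\in\Xi(F,N)$, form a nowhere dense set.

There are only countably many triples $(F,N,U)$. By Baire's theorem, some function $\sigma$, as close as we wish to the constant $1$ in $\mathcal C^2(\mathbb S)$, avoids all these sets. A function close enough to $1$ is the support function of a strictly convex body $K\subset\operatorname{int}D$. Moreover, the mapping which sends $\xi\in\mathbb S$ to the unique maximizer $x(\xi)$ of $\langle\xi,\cdot\rangle$ on $K$ is a homeomorphism onto the boundary of $K$; see [15, Sect. 2.5].

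*Step 3.* Suppose that $D\setminus K$ is realized on $D$ by $C$. By (1), $K$ is the union of the sets $K_{ij}$. So $\sigma$ is the maximum of the support functions of the nonempty ones. A finite closed cover of $\mathbb S$ has a member with nonempty interior. Hence the support function of some $K_{ij}$ agrees with $\sigma$ on some $U\in\mathcal U$.

Apply Lemma 3.1 to the polytope
$$\Pi_0:=\{(x,c):x\in D\cap P_i,\ f_i(x)-c\in M_j\},$$
for which $G_0=K_{ij}$. We get $\operatorname{cl}K_{ij}=G(\Pi,F)$. By the choice of $\sigma$, the face $F$ does not belong to $\mathcal F$. Thus $\dim F\le n$.

For $\xi\in U$, the compact set $G(\Pi,F)\subset K$ contains a maximizer of $\langle\xi,\cdot\rangle$ on $K$, so it contains $x(\xi)$. This point is extreme in $K$, and hence in $G(\Pi,F)$. By Lemma 3.2, finitely many hyperplanes cover $x(U)$, which is a nonempty open subset of the boundary of $K$. But for $n\ge2$ a hyperplane meets the boundary of a strictly convex body in a nowhere dense subset of that boundary. This contradiction completes the proof. □

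The set $D\setminus K$ of Theorem 3.2 is realized by the closed cone $\widehat C_n$. So the two theorems combine into the following statement.

**Theorem 3.3** *For $n\ge2$, the least $m$ such that one pointed convex cone in $\mathbb R^m$ realizes, on the same constraint sets, all the nonempty Pareto solution sets of piecewise linear problems in $\mathbb R^n$ with closed pointed convex cones is $m=n+3$.*

Two questions are not settled here. Theorem 3.3 concerns a single cone, and we do not claim that $n+3$ is minimal in Theorem 2.1, where the cone may depend on $S$. Also, for closed cones on polytopes, our description is complete only for closed and for relatively open solution sets.
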